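\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*),font=\normalfont}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\init}{\sigma_{\rm init}}

\title{A short proof of global linear convergence\\ for path-following on the fixed-point bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Sun's fixed-point bundle method solves variational inequalities (VIs) on a simplex without monotonicity. Its main theorem gives global linear convergence when the target solution is nonsingular, and linear convergence down to any prescribed precision otherwise. This paper gives a short, self-contained proof for the same iteration. In Euclidean coordinates, the bundle has no singular points above a fixed height, so one fiber jump avoids all intermediate singularities. The softmax corrector is an ordinary Newton step up to a quadratic error, so the rate follows from a single induction. The proof also shows that one corrector step per iteration is enough, in place of $O(\log t)$ steps at iteration $t$.
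\end{abstract}

\tableofcontents

\section{Introduction}

Given a continuous map $H$ on a compact convex set $K$, the variational inequality ${\rm VI}(H,K)$ asks for a zero of the nonnegative function
$$\gap_H(x)=\max_{x'\in K}\langle H(x),x-x'\rangle,\qquad x\in K.$$
Convergence rates for this problem usually depend on some form of monotonicity. Sun \cite{sun}, building on \cite{games}, obtained one that does not. After a reduction to an analytic map on a simplex, the method follows a path of finitely many segments, joined by jumps along the fibers of a bundle. The main theorem has two parts. Such a path leads from any designated starting point to a solution \cite[Proposition 9]{sun}. Along any such path, a predictor-corrector iteration satisfies
$$\gap(\sigma_t)<C(1-\eta)^t\quad\text{until }\gap(\sigma_t)\leq\zeta,$$
with $O(\log t)$ Newton steps at iteration $t$ \cite[Proposition 14]{sun}. Here $\zeta>0$ is arbitrary, and $\zeta=0$ is allowed when the solution is nonsingular. The extension to products of simplices \cite{product} derives its guarantees from this theorem, and we know of no other proof.

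The original argument uses a Brouwer map, a fixed-point index count, Puiseux continuation, and a local detour around each singular point. It then separates a neighborhood of the path, in logarithmic coordinates, from the singular manifold and bounds two derivatives of a rescaled residual there. We replace these steps by two observations.

First, at any large height $s$ on the fibers, the bundle equation has a unique, nonsingular solution. A single segment at that height therefore connects any two interior fibers. Second, along the path, the distance to the boundary of the simplex is at least a constant times $s$, while one iteration moves only $O(\eta s)$. A corrector step turns an error $e$ into $O(e^2/s)$, so it turns $O(\eta s)$ into $O(\eta^2s)$. This closes an induction that both keeps the iterates near the path and bounds the gap.

The bundle, the fiber jumps, and the iteration are those of \cite{sun}. Several other ingredients are also known. Producing a curve from Sard's theorem is the probability-one homotopy argument of Chow, Mallet-Paret, and Yorke \cite{cmy}; see \cite{kmm} for related trajectories in complementarity problems. Our curve consists of rest points of the replicator-mutator dynamics, for which Bauer, Broom, and Alonso \cite{bba} proved interiority and uniqueness at high mutation rates, as in Lemmas~\ref{lem_positive} and~\ref{lem_top}. Proving that a central path converges by a finiteness theorem is a familiar device \cite{gp}. The induction follows the pattern of numerical continuation \cite{or} and short-step interior-point methods \cite{wright}.

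We use no result of \cite{sun}. Besides calculus and the Weierstrass approximation theorem, we need three classical facts, all in Proposition~\ref{prop_path} only.
\begin{enumerate}
  \item \emph{Sard's theorem} \cite{milnor}: the critical values of a smooth map between manifolds have measure zero.
  \item \emph{Classification of curves} \cite[Appendix]{milnor}: a connected smooth one-dimensional manifold with exactly one boundary point is diffeomorphic to $[0,\infty)$.
  \item \emph{\L ojasiewicz's finiteness theorem} \cite[Section 2]{bm}: a subset of a compact polytope, defined by finitely many equations and inequalities between functions analytic near the polytope, has finitely many connected components.
\end{enumerate}

Section 2 recalls the reduction to a simplex. Section 3 writes the bundle in Euclidean coordinates. Section 4 constructs the path, Section 5 proves the rate, and Section 6 concludes.

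Throughout, $\Delta\subset\mathbb{R}^n$ is the unit simplex with $n\geq2$, $\Delta^\circ$ is its set of positive points, and $T=\{h\mid\one^\top h=0\}$. The product $a\circ b$, the quotient $a/b$, and vector inequalities are componentwise. We write $\norm{\cdot}$ for the $\ell^1$ norm and for the operator norm it induces on $T$.

\section{Preprocessing: reduction to a simplex}

Let $K$ be a polytope whose vertices are the columns of $V$, and put $F^0(\sigma)=V^\top H(V\sigma)$. Then $\gap_H(V\sigma)=\sigma^\top F^0(\sigma)-\min_iF^0_i(\sigma)$. Given $\epsilon>0$, take any map $F$ that is analytic near $\Delta$ and satisfies $|F_i-F^0_i|\leq\epsilon$ on $\Delta$ for all $i$. The Weierstrass theorem provides a polynomial one, and the Dirichlet average used in \cite{sun} is another choice. Then
\begin{equation}
  \label{equ_transfer}
  |\gap_H(V\sigma)-\gap(\sigma)|\leq2\epsilon,\qquad\text{where }\gap(\sigma):=\sigma^\top F(\sigma)-\min_iF_i(\sigma).
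\end{equation}
From now on we study ${\rm VI}(F,\Delta)$ for an arbitrary $F$ analytic near $\Delta$.

\section{The fiber bundle in Euclidean coordinates}

\subsection{The bundle equation}

Define
$$f(\sigma)=F(\sigma)-(\sigma^\top F(\sigma))\one,\qquad R(\sigma)=\sigma\circ f(\sigma)\in T,$$
and regard the derivative $R'(\sigma)$ as an operator on $T$. Fix $L\geq1$ that bounds $\norm{f}$ and is a Lipschitz constant for $f$, $R$, and $R'$ on $\Delta$. Then $\norm{R}\leq L$, $\norm{R'}\leq L$, and $\gap=-\min_if_i$ is $L$-Lipschitz.

For $\mu\in\mathbb{R}^n$, we call $s=\one^\top\mu$ the \emph{height}. The \emph{fixed-point bundle} $E\subset\Delta\times\mathbb{R}^n$ is the zero set of
\begin{equation}
  G(\sigma,\mu)=(I-\sigma\one^\top)(\sigma\circ F(\sigma)-\mu)=R(\sigma)+s\sigma-\mu.
\end{equation}
Its fiber over $\sigma$ is the line $R(\sigma)+\mathbb{R}\sigma$. The derivative of $G$ in $\sigma$ is
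$$A(\sigma,s)=R'(\sigma)+sI:T\to T.$$
A point of $E$ is \emph{singular} if $A$ is not invertible there, and a solution $\sigma^\star$ is singular if $(\sigma^\star,\mathbf{0})$ is.

\begin{lemma}
  \label{lem_positive}
  If $(p,\mu)\in E$ and $\mu>0$, then $p\geq\mu/(L+s)$ and $\gap(p)<s$.
\end{lemma}
\begin{proof}
  The equation $p_i(f_i(p)+s)=\mu_i>0$ gives $0<f_i(p)+s\leq L+s$ for every $i$, and both claims follow.
\end{proof}

\begin{lemma}
  \label{lem_top}
  Let $v\geq2L$. Then $\norm{A(\sigma,v)^{-1}}\leq1$ for all $\sigma\in\Delta$, and $\Phi(\sigma)=R(\sigma)+v\sigma$ is a homeomorphism from $\Delta^\circ$ onto $v\Delta^\circ$.
\end{lemma}
\begin{proof}
  Since $v-L\geq1$, we have $\norm{A(\sigma,v)h}\geq\norm{h}$ and $\norm{\Phi(p)-\Phi(q)}\geq\norm{p-q}$. It remains to identify the image. In $\Phi(\sigma)=\sigma\circ(f(\sigma)+v\one)$ the second factor is positive, so $\Phi(\Delta^\circ)=\Phi(\Delta)\cap v\Delta^\circ$. This set is closed in $v\Delta^\circ$ by compactness and open by the inverse function theorem. By connectedness, it is all of $v\Delta^\circ$.
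\end{proof}

\subsection{Comparison with logarithmic coordinates}
\label{sec_dictionary}

This subsection only checks that our definitions agree with those of \cite{sun}. With $P=I-\one\sigma^\top$, that paper uses the matrix $J(\sigma)+sI$ in place of $A(\sigma,s)$, where
$$J(\sigma)=P\left(F'(\sigma)\operatorname{diag}(\sigma)+\operatorname{diag}(f(\sigma))\right)P+k\one\sigma^\top$$
and $k\neq-s$ is an auxiliary scalar. If $\sigma^\top d=0$ and $h=\sigma\circ d$, the product rule gives
\begin{equation}
  \label{equ_conjugate}
  R'h=h\circ f+\sigma\circ\left(PF'h-(h^\top f)\one\right)=\sigma\circ P(F'h+f\circ d)=\sigma\circ Jd.
\end{equation}
Also $J\one=k\one$. Hence $\det(J+sI)=(k+s)\det A$ on $\Delta^\circ$, and on $\Delta$ by continuity. The two notions of singularity therefore coincide, including at solutions on the boundary.

\section{Paths on the bundle}

A \emph{segment} is a continuous curve $(p(\gamma),\mu(\gamma))\in E$, $\gamma\in[0,1]$, on which $\mu$ is affine in $\gamma$. Fix $\init\in\Delta^\circ$ and $v\geq2L$. Positivity of $\init$ is needed to define the iteration, which takes its logarithm. By Lemma~\ref{lem_top}, there is a unique $p_0$ with $(p_0,v\init)\in E$. Following \cite[Section 5.2]{sun}, a \emph{path from $(\init,v)$} is a sequence of $Q\geq1$ segments such that:
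\begin{enumerate}
  \item the first begins on the fiber over $p_0$, and each later one begins on the fiber where its predecessor ends;
  \item the last ends at a point $(\sigma^\star,\mathbf{0})$;
  \item before this endpoint, every point is nonsingular and has $\mu>0$.
\end{enumerate}
The moves within a fiber in (i) are the \emph{fiber jumps}. By Lemma~\ref{lem_positive} and continuity, $\sigma^\star$ solves ${\rm VI}(F,\Delta)$.

\begin{proposition}
  \label{prop_path}
  For every $\init\in\Delta^\circ$ and $v\geq2L$, there is a path from $(\init,v)$ with two segments and one fiber jump.
\end{proposition}
\begin{proof}
  The map $\psi(\sigma,s)=\sigma+R(\sigma)/s$ sends $\Delta^\circ\times(0,\infty)$ into the hyperplane containing $\Delta$. By Sard's theorem it has a regular value $a\in\Delta^\circ$, so $\psi^{-1}(a)$ is a smooth curve with tangent line $\ker\psi'$. The derivative $\psi'$ sends $(h,0)$ to $Ah/s$. Thus, along this curve,
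  \begin{equation}
    \label{equ_turn}
    ds=0\quad\text{exactly where}\quad\det A=0.
  \end{equation}
  By Lemma~\ref{lem_positive}, the part of the curve with $s\leq v$ is
  $$M=\{(\sigma,s)\in\Delta\times(0,v]\mid G(\sigma,sa)=0\}.$$
  By Lemma~\ref{lem_top}, $M$ has exactly one point of height $v$, and $ds\neq0$ there. This is the only boundary point of $M$, so its component $\Gamma(a)$ is a half-line. For each $b>0$, the set $\Gamma(a)\cap\{s\geq b\}$ is closed in the compact set $M\cap\{s\geq b\}$. Hence $s\to0$ along $\Gamma(a)$.

  Any function $g$ analytic near $\Delta\times[0,v]$ has eventually constant sign along $\Gamma(a)$. Indeed, the subsets of $M$ where $g<0$, $g=0$, and $g>0$ have finitely many components, which cut $\Gamma(a)$ into finitely many intervals. Taking $g=\sigma_i-b$ for all $i$ and $b$ shows that $\sigma$ has a limit $\sigma^\star$. Now take $g=\det A$. Its eventual sign is not zero, since otherwise $s$ would be eventually constant by \eqref{equ_turn}. So some tail of $\Gamma(a)$ is nonsingular, and by \eqref{equ_turn} its height decreases strictly to $0$. Parameterized by height, with $\mu=sa$ and with $(\sigma^\star,\mathbf{0})$ appended, this tail is a segment. Let it begin on the fiber over $q\in\Delta^\circ$.

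  For the first segment, move $\mu$ linearly from $v\init$ to $\Phi(q)$ and set $p=\Phi^{-1}(\mu)$. This segment has height $v$, so it is nonsingular by Lemma~\ref{lem_top}. One jump in the fiber over $q$ joins it to the tail.
\end{proof}

For almost every $\init$ we may take $a=\init$. The target is then the end of the curve issuing from $\init$, as in \cite{sun}. One can also stay on that curve except near its singular points. These are finite in number, being isolated zeros of the analytic function $\det A$ on a compact arc. Each is bypassed by jumping to height $v$, crossing by Lemma~\ref{lem_top}, and jumping back. The next section applies to every path, however it was obtained.

\section{Path-following on the bundle}

\subsection{The predictor-corrector iteration}

For $\sigma\in\Delta^\circ$ and $h\in T$, write
$$\sigma\oplus h={\rm softmax}(\ln\sigma+h/\sigma)=\frac{\sigma\circ\exp(h/\sigma)}{\norm{\sigma\circ\exp(h/\sigma)}}.$$
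A step at $\mu$ replaces $\sigma$ by $\sigma\oplus h$, where $h\in T$ solves
\begin{align}
  A(\sigma,s)h & =(I-\sigma\one^\top)\,d\mu &  & \text{(predictor with increment $d\mu$)},\label{equ_predictor} \\
  A(\sigma,s)h & =-G(\sigma,\mu)            &  & \text{(corrector)}.\label{equ_corrector}
\end{align}
By \eqref{equ_conjugate}, these are exactly the steps of \cite[Propositions 12 and 13]{sun}, whose unknown is $\overline{d\theta}=h/\sigma$.

Fix a path and a step size $\eta\in(0,1/2]$. On each of the first $Q-1$ segments, an iteration increases $\gamma$ by $\eta$, the last increase being shortened to end at $\gamma=1$. On the final segment, an iteration multiplies $\mu$ by $1-\eta$. Let $(p_t,\mu_t)$ be the point of the path reached after $t$ iterations, with $\mu_0=v\init$. If a jump occurs there, let $\hat\mu_t$ be the value after the jump, and otherwise let $\hat\mu_t=\mu_t$.

\begin{algorithm}[ht]
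  \caption{Following a path with step size $\eta$}
  \label{algo}
  \begin{algorithmic}[1]
    \State Obtain $\sigma_0$ from $\init$ by at least $\log_2\log_2(1/\eta)$ corrector steps at $\mu_0$
    \For{$t=0,1,2,\dots$}
    \State Apply to $\sigma_t$ the predictor at $\hat\mu_t$ with $d\mu=\mu_{t+1}-\hat\mu_t$
    \State Apply one or more corrector steps at $\mu_{t+1}$, and call the result $\sigma_{t+1}$
    \EndFor
  \end{algorithmic}
\end{algorithm}

\subsection{A local estimate}

The following lemma is the usual Newton estimate, with an extra term for the softmax.

\begin{lemma}
  \label{lem_step}
  Let $(p,\mu)\in E$ with $\norm{A(p,s)^{-1}}\leq\kappa$, and let $0<\rho\leq(\min_ip_i)/(2\kappa L+16)$. If $\sigma\in\Delta$ and $e=\norm{\sigma-p}\leq\rho$, then both steps at $\mu$ are defined, and:
  \begin{enumerate}
    \item the corrector ends within $e^2/\rho$ of $p$;
    \item the predictor moves $\sigma$ by at most $8\kappa\norm{d\mu}$, provided that $\kappa\norm{d\mu}\leq\rho$.
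  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $m=\min_ip_i\leq1$. Since $e\leq m/16$, every $\sigma_i$ is at least $m/2$. Since $\norm{A(\sigma,s)-A(p,s)}\leq Le\leq1/(2\kappa)$, we have $\norm{A(\sigma,s)^{-1}}\leq2\kappa$.

  Let $h\in T$ with $\norm{h}\leq m/2$. As $0\leq\exp(x)-1-x\leq x^2$ for $|x|\leq1$, we can write $\sigma\circ\exp(h/\sigma)=\sigma+h+z$ with $0\leq z_i\leq2h_i^2/m$. This vector has norm $1+\norm{z}$, so normalizing moves it by $\norm{z}$. Therefore
  \begin{equation}
    \label{equ_softmax}
    \norm{(\sigma\oplus h)-(\sigma+h)}\leq2\norm{z}\leq4\norm{h}^2/m.
  \end{equation}

  (i) From \eqref{equ_corrector} and $G(p,\mu)=0$,
  $$A(\sigma,s)(\sigma+h-p)=R(p)-R(\sigma)-R'(\sigma)(p-\sigma),$$
  and the right side has norm at most $Le^2/2$. Thus $\norm{\sigma+h-p}\leq\kappa Le^2\leq e$, so $\norm{h}\leq2e\leq m/2$. By \eqref{equ_softmax}, the new error is at most $\kappa Le^2+16e^2/m\leq e^2/\rho$.

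  (ii) From \eqref{equ_predictor}, $\norm{h}\leq4\kappa\norm{d\mu}\leq m/4$. By \eqref{equ_softmax}, the step moves $\sigma$ by at most $2\norm{h}$.
\end{proof}

\subsection{Global linear convergence}

\begin{theorem}
  \label{thm_main}
  Let $F$ be analytic near $\Delta$, let $\init\in\Delta^\circ$ have smallest coordinate $m_0$, and let $v\geq72L^2/m_0$. Then a path from $(\init,v)$ exists. Take any such path, with $Q$ segments, maximal height $\bar s$, and target $\sigma^\star$. Let $\zeta\geq0$, with $\zeta>0$ if $\sigma^\star$ is singular. Then there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$, the iterates of Algorithm~\ref{algo} are defined and satisfy
  \begin{equation}
    \label{equ_rate}
    \gap(\sigma_t)<C(1-\eta)^t,\qquad C=8^{Q-1}(\bar s+L),
  \end{equation}
  up to and including the first $t$ with $\gap(\sigma_t)\leq\zeta$. If $\zeta=0$, then \eqref{equ_rate} holds for all $t$, and $\norm{\sigma_t-\sigma^\star}=O((1-\eta)^t)$.
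\end{theorem}
\begin{proof}
  Existence is Proposition~\ref{prop_path}. Give each point of the path a weight $w$, equal to $1$ on the first $Q-1$ segments and to $1-\gamma$ on the last. The point reached after $t$ iterations has weight
  $$w_t=(1-\eta)^{\max(t-N,0)},\qquad N=(Q-1)\lceil1/\eta\rceil.$$
  On the earlier segments, $\mu$ is bounded below by a positive vector, and on the last it is $w$ times a fixed positive vector. By Lemma~\ref{lem_positive}, there is therefore $c\in(0,1]$ with
  $$p\geq cw\one\quad\text{and}\quad\gap(p)\leq s\leq\bar sw\quad\text{along the path}.$$
  The part of the path with $w\geq\zeta/(2\bar s+2L)$ is compact and nonsingular, so $\norm{A^{-1}}\leq\kappa$ on it for some $\kappa>0$. Set
  $$\delta=\frac{c}{2\kappa L+16},\qquad D=2+40\kappa\bar s,\qquad\eta_0=\frac{\delta}{D^2}<\frac12.$$
  At each point of that part with $w>0$, Lemma~\ref{lem_step} applies with $\rho=\delta w$. We prove by induction that
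  \begin{equation}
    \label{equ_invariant}
    \norm{\sigma_t-p_t}\leq\eta w_t.
  \end{equation}
  This implies $\gap(\sigma_t)\leq\gap(p_t)+L\eta w_t<(\bar s+L)w_t$, and \eqref{equ_rate} follows because $(1-\eta)^{-\lceil1/\eta\rceil}\leq8$.

  \emph{Initialization.} By Lemmas~\ref{lem_positive} and~\ref{lem_top}, $p_0\geq\init/2$ and $\norm{A(p_0,v)^{-1}}\leq1$. So Lemma~\ref{lem_step} applies at $(p_0,\mu_0)$ with $\rho=m_0/(36L)$. The initial error is $\norm{\init-p_0}=\norm{R(p_0)}/v\leq\rho/2$. After $j$ corrector steps it is at most $2^{-2^j}\rho$, which gives \eqref{equ_invariant} for $t=0$.

  \emph{Induction step.} Assume \eqref{equ_invariant}, and assume that $\gap(\sigma_t)>\zeta$ or $\zeta=0$. In either case $w_{t+1}\geq w_t/2>\zeta/(2\bar s+2L)$. Hence $\norm{A^{-1}}\leq\kappa$ on the arc from $(p_t,\hat\mu_t)$ to $(p_{t+1},\mu_{t+1})$. By the implicit function theorem, this arc satisfies $A\dot p=(I-p\one^\top)\dot\mu$. Together with the step rule, this gives
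  $$\norm{p_{t+1}-p_t}\leq2\kappa\norm{d\mu},\qquad\kappa\norm{d\mu}\leq2\kappa\bar s\eta w_t\leq\delta w_t.$$
  A jump changes neither $p_t$ nor $w_t$, and $\eta\leq\delta$, so Lemma~\ref{lem_step}(ii) applies at $(p_t,\hat\mu_t)$. The distance from the predicted point to $p_{t+1}$ is thus at most
  $$\eta w_t+10\kappa\norm{d\mu}\leq D\eta w_{t+1}\leq\delta w_{t+1}.$$
  By Lemma~\ref{lem_step}(i), one corrector step reduces this distance to at most
  $$\frac{(D\eta w_{t+1})^2}{\delta w_{t+1}}\leq\eta w_{t+1},$$
  and further steps do not increase it. This proves \eqref{equ_invariant} for $t+1$.

  Finally, if $\zeta=0$, the same differential equation on the last segment gives $\norm{p_t-\sigma^\star}\leq2\kappa\bar sw_t$ for $t\geq N$. With \eqref{equ_invariant}, this proves the last assertion.
\end{proof}

For a continuous map $H$ on a polytope, \eqref{equ_transfer} now yields the corresponding bound of \cite{sun} over the same range of $t$:
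\begin{equation}
  \gap_H(V\sigma_t)<C(1-\eta)^t+2\epsilon.
\end{equation}

\section{Conclusion}

Global linear convergence on the fixed-point bundle follows from the classical homotopy curve, the absence of singular points at large heights, and one Newton estimate. Two segments suffice for the path. After initialization, one corrector step per iteration suffices for the rate, with a constant $C$ independent of $\eta$ and $\zeta$.

As in \cite{sun}, the theorem concerns the standard Newton corrector along a given path. The breakpoints are data for the iteration and $\eta_0$ depends on the path, so the rate is not a complexity bound. We make no claim about the practical jump rule or the regularized correctors used in the experiments of \cite{sun}.

\begin{thebibliography}{99}

  \bibitem{sun}
  H.~Sun. A path-following framework on fiber bundle for variational inequalities. arXiv:2606.00778, 2026.

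  \bibitem{games}
  H.~Sun, C.~Xia, J.~Tan, B.~Yuan, X.~Wang, and B.~Liang. Geometric structure and polynomial-time algorithm of game equilibria. arXiv:2401.00747, 2024.

  \bibitem{product}
  H.~Sun. The fixed-point bundle method over product-of-simplex domains arising from game equilibria. arXiv:2609.16158, 2026.

  \bibitem{cmy}
  S.-N.~Chow, J.~Mallet-Paret, and J.~A.~Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Mathematics of Computation}, 32:887--899, 1978.

  \bibitem{kmm}
  M.~Kojima, N.~Megiddo, and S.~Mizuno. A general framework of continuation methods for complementarity problems. \emph{Mathematics of Operations Research}, 18(4):945--963, 1993.

  \bibitem{bba}
  J.~Bauer, M.~Broom, and E.~Alonso. The stabilisation of equilibria in evolutionary game dynamics through mutation: mutation limits in evolutionary games. arXiv:1905.07839, 2019.

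  \bibitem{gp}
  L.~M.~Gra\~na Drummond and Y.~Peterzil. The central path in smooth convex semidefinite programs. \emph{Optimization}, 51(2):207--233, 2002.

  \bibitem{or}
  J.~M.~Ortega and W.~C.~Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

  \bibitem{wright}
  S.~J.~Wright. \emph{Primal-Dual Interior-Point Methods}. SIAM, 1997.

  \bibitem{milnor}
  J.~W.~Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

  \bibitem{bm}
  E.~Bierstone and P.~D.~Milman. Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.

\end{thebibliography}

\end{document}
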